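\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\ov}{\overline}

\begin{document}

\title{A short proof of the limit theorem for non-Markovian
state dependent networks in critical loading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the heavy traffic limit theorem of Lee and
Puhalskii for open single class queueing networks with state dependent
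rates. As in their theorem, the primitives are assumed to obey a joint
functional limit theorem with continuous-path limits, and the limit drift
is assumed to be Lipschitz. The proof is pathwise and consists of one
contraction estimate and one stopping argument. It needs no tightness
estimates, no fluid limit and no multidimensional reflection theory. It
also shows that, once the queue-length processes exist, the rates matter
only at queue lengths of order $\sqrt n$, where $n$ is the scaling parameter.
\end{abstract}

\noindent{\it Keywords: State dependent networks, non-Markovian networks,
diffusion approximation, Skorohod problem}

\noindent{\it AMS Subject Classifications:} Primary 60F17; secondary 60K25, 90B15

\section{Introduction}\label{intro}

Congestion often changes the speed at which a queueing system operates:
sources slow down and servers speed up as backlogs build. Lee and
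Puhalskii \cite{LP} model this feedback in an open network of $K$ single
server stations by running general counting processes on clocks whose
speeds depend on the vector of queue lengths. Their main theorem
\cite[Theorem 3.3]{LP} concerns a sequence of such networks in critical
loading. It asserts that if the primitives obey a joint functional limit
theorem with continuous-path limits and the limit drift is Lipschitz, then
the normalised queue lengths converge in distribution to a reflected
process in the orthant. No independence or martingale structure is assumed.

The purpose of this paper is to prove that theorem by a simpler method.
The difficulty is a circularity: the noise driving the queues is read off
the clocks, and the clocks are driven by the queues. In \cite{LP} it is
resolved in stages. These are a Gronwall bound on the fluid scale,
tightness of the noise, a fluid limit, convergence of the noise, a second
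Gronwall bound, tightness on the diffusion scale, and identification of
the limit points. The Lipschitz continuity of the Skorohod map in the
orthant is quoted along the way.

We instead fix the paths of the primitives and stop the pair formed by the
queue-length and idleness processes when it first moves a unit distance
away from its intended limit. Up to that time both processes are bounded,
so the clocks are asymptotically linear and the noise converges. A
contraction estimate then shows that the distance tends to zero, so the
stopping does not occur. The same contraction, which acts on the difference
of the two processes, constructs the limit. Besides basic facts on weak
convergence, we use only Banach's fixed point theorem and the formula for
reflection on the half-line. The linear growth condition of \cite{LP} and
the balance condition away from the origin play no part in the convergence
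proof. The argument also avoids an estimate in \cite{LP} that does not
follow from the hypotheses, see Remark \ref{gap}. (Our references and
comparisons are to the arXiv version of \cite{LP}.)

The heavy traffic limit for constant rates is due to Reiman \cite{Rei}.
For state dependent rates, mostly in Markovian settings, see Kushner
\cite{Kus}, Mandelbaum and Pats \cite{MP}, and Yamada \cite{Yam}. The tools
we combine have known sources. The decomposition of the queue-length
process is that of \cite{LP}. Solving the reflection problem by a
contraction in a rescaled norm goes back to Harrison and Reiman \cite{HR},
passing to an equation for the unreflected path to Anderson and Orey
\cite{AO}, and exponential weights to Bielecki \cite{Bie}. Results of the
type of Lemma \ref{contr} are well known, cf.\ Reed and Ward \cite{RW} for
one dimension and the appendix of Biswas, Ishii, Saha, and Wang \cite{BISW}
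for a contraction acting on the state and the regulator together. Stopping
on exit from a tube around the limit path is standard for fluid limits,
see Darling and Norris \cite[Section 4]{DN}. The point here is that a tube
on the diffusion scale which also confines the idleness process replaces
all of the preliminary stages listed above.

Another line of work uses semimartingale decompositions of renewal
processes, see Atar and Miyazawa \cite{AM} for a single queue and Miyazawa
\cite{Miy} for networks. It allows the diffusion coefficient of the limit
to depend on the state, but relies on the renewal structure. Such limits
are outside the scope of both \cite{LP} and the present paper.

Section \ref{model} sets out the model and the hypotheses. The theorem is
stated and proved in Section \ref{mainresult}, and Section \ref{example}
specialises it to generalised Jackson networks. The appendix constructs
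the queue-length process.

As for notation, vectors are columns, $^\top$ marks the transpose,
$\K=\{1,\ldots,K\}$, $S=\R_+^K$, and $\Ra$ stands for convergence in
distribution. We write $|x|$ for a norm on $\R^K$. The hypotheses do not
depend on its choice, which is made in Section \ref{mainresult}. Spaces
$\D([0,\infty),\R^d)$ of right-continuous functions with left limits carry
the Skorohod topology, and $\D=\D([0,\infty),\R^K)$. Recall that convergence
to a continuous function in this topology is the same as uniform convergence
on bounded intervals \cite[Proposition VI.1.17]{JS}.

\section{The state dependent queueing network}\label{model}

\subsection{The network structure}

The $n$-th network is built from the following primitives, defined on a
probability space $(\Omega,\mathcal F,\PP)$. The vector $Q^n(0)\in\Z_+^K$
lists the initial queue lengths. For $i\in\K$, the processes $N^{A,n}_i$
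and $N^{D,n}_i$ are nondecreasing, right-continuous, $\Z_+$-valued, and
start at zero. They generate the exogenous arrivals and the service
completions. Of the first $m$ customers served at station $i$, the number
sent on to station $j$ is $\Phi^n_{ij}(m)$, with $\Phi^n_{ij}(0)=0$. The
arrival and service rates are Borel functions $\lambda^n,\mu^n:S\to S$.
Outside the set $\mathcal J\subseteq\K$ of stations with exogenous
arrivals, we take $\lambda^n_i=0$ and $N^{A,n}_i(t)=\lfloor t\rfloor$.

By a \emph{queue-length process} we mean a $\Z_+^K$-valued process $Q^n$
with paths in $\D$ such that, a.s., for all $t\ge0$ and $i\in\K$,
\begin{subequations}\label{net}
\begin{align}
Q^n_i(t)&=Q^n_i(0)+A^n_i(t)+\sum_{j=1}^K\Phi^n_{ji}(D^n_j(t))-D^n_i(t),
\label{netQ}\\
A^n_i(t)&=N^{A,n}_i\Bigl(\int_0^t\lambda^n_i(Q^n(s))\,ds\Bigr),\\
D^n_i(t)&=N^{D,n}_i\Bigl(\int_0^t\mu^n_i(Q^n(s))1_{\{Q^n_i(s)>0\}}\,ds\Bigr).
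\end{align}
\end{subequations}
Such a process takes finitely many values on each bounded interval, so the
integrals are finite. We put $X^n=Q^n/\sqrt n$.

\subsection{Assumptions on the network primitives}

Fix a substochastic matrix $P=(p_{ij})$ and let $R=I-P^\top$. Define
\begin{align*}
\ov N^{A,n}_i(t)&=\frac{N^{A,n}_i(nt)-nt}{\sqrt n},&
\ov N^{D,n}_i(t)&=\frac{N^{D,n}_i(nt)-nt}{\sqrt n},\\
\ov\Phi^n_{ij}(t)&=\frac{\Phi^n_{ij}(\lfloor nt\rfloor)-p_{ij}nt}{\sqrt n},&
a^n(x)&=\frac{\lambda^n(\sqrt n\,x)-R\mu^n(\sqrt n\,x)}{\sqrt n}.
\end{align*}
We regard $\xi^n=(X^n(0),\ov N^{A,n},\ov N^{D,n},\ov\Phi^n)$ as a random
element of the metric space
$E=\R^K\times\D\times\D\times\D([0,\infty),\R^{K\times K})$.
The hypotheses of \cite{LP} are the following.
\begin{itemize}
\item[(A0)] $\limsup_{t\to\infty}N^{A,n}_i(t)/t<\infty$ a.s., for all $n$
and all $i\in\mathcal J$.
\item[(A1)] $P$ has spectral radius less than one.
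\item[(A2)] $|\lambda^n(nx)|+|\mu^n(nx)|\le Hn(1+|x|)$ for some constant $H$,
all $n$, and all $x\in S$.
\item[(A3)] $\lambda^n(nx)/n\to\lambda(x)$ and $\mu^n(nx)/n\to\mu(x)$
uniformly on compact subsets of $S$, where $\lambda$ and $\mu$ are
continuous and $\lambda=R\mu$.
\item[(A4)] $a^n\to a$ uniformly on compact subsets of $S$, where
$a:S\to\R^K$ is Lipschitz.
\item[(A5)] $\xi^n\Ra\xi=(X_0,W^A,W^D,W^\Phi)$, where $W^A$, $W^D$, and
$W^\Phi$ have continuous paths.
\end{itemize}
In place of (A3) we need only the following condition.
\begin{itemize}
\item[(A3$'$)] There are vectors $\lambda^0,\mu^0\in S$ such that
$\lambda^n(\sqrt n\,x)/n\to\lambda^0$ and $\mu^n(\sqrt n\,x)/n\to\mu^0$
uniformly on compact subsets of $S$.
\end{itemize}
Since $\sqrt n\,x=n(x/\sqrt n)$, condition (A3) implies (A3$'$) with
$\lambda^0=\lambda(0)$ and $\mu^0=\mu(0)$. Conditions (A0) and (A2) serve
only to ensure that a queue-length process exists.

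\begin{lemma}\label{exist}
Fix $n$. Suppose that (A0) holds, that $\lambda^n$ and $\mu^n$ grow at most
linearly, as is the case under (A2), and that the $N^{D,n}_i$ have unit
jumps. Then there is an a.s.\ unique queue-length process, and it is a
measurable function of the primitives.
\end{lemma}

The proof is in the appendix. The unit jumps keep a batch of departures
from making a queue negative. Neither the lemma nor this restriction is
used in the next section, which applies to any queue-length processes.

\section{Main results}\label{mainresult}

Conditions (A1), (A3$'$), (A4), and (A5) are in force in this section. We
work on an event $\Omega_0$ of probability one on which \eqref{net} holds
for all $n$. Introduce the scaled idleness processes
\[
Y^n_i(t)=\frac1{\sqrt n}\int_0^t\mu^n_i(Q^n(s))1_{\{Q^n_i(s)=0\}}\,ds
\]
and the scaled clocks
\begin{subequations}\label{clocks}
\begin{align}
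\alpha^n(t)&=\frac1n\int_0^t\lambda^n(\sqrt n\,X^n(s))\,ds,\\
\beta^n(t)&=\frac1n\int_0^t\mu^n(\sqrt n\,X^n(s))\,ds-\frac{Y^n(t)}{\sqrt n},\\
\gamma^n_i(t)&=\frac{D^n_i(t)}n
=\beta^n_i(t)+\frac{\ov N^{D,n}_i(\beta^n_i(t))}{\sqrt n}.\label{gamma}
\end{align}
\end{subequations}
We substitute
\begin{gather*}
A^n_i=n\alpha^n_i+\sqrt n\,\ov N^{A,n}_i(\alpha^n_i),\qquad
D^n_i=n\beta^n_i+\sqrt n\,\ov N^{D,n}_i(\beta^n_i),\\
\Phi^n_{ji}(D^n_j)=p_{ji}D^n_j+\sqrt n\,\ov\Phi^n_{ji}(\gamma^n_j)
\end{gather*}
in \eqref{netQ}. This gives $X^n=X^n(0)+M^n+\sqrt n(\alpha^n-R\beta^n)$, where
\begin{equation}\label{Mn}
M^n_i(t)=\ov N^{A,n}_i(\alpha^n_i(t))
+\sum_{j=1}^K\ov\Phi^n_{ji}(\gamma^n_j(t))
-\sum_{j=1}^KR_{ij}\ov N^{D,n}_j(\beta^n_j(t)).
\end{equation}
Since $\sqrt n(\alpha^n(t)-R\beta^n(t))=\int_0^ta^n(X^n(s))\,ds+RY^n(t)$,
we arrive at
\begin{equation}\label{Xn}
X^n(t)=U^n(t)+\int_0^ta(X^n(s))\,ds+RY^n(t),
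\end{equation}
where
\begin{equation}\label{Un}
U^n(t)=X^n(0)+M^n(t)+\int_0^t(a^n-a)(X^n(s))\,ds.
\end{equation}

\begin{definition}\label{RE}
Let $u\in\D$ and $u(0)\in S$. A pair $(x,y)\in\D\times\D$ solves the
reflected equation with input $u$ if
\begin{itemize}
\item[\rm(i)] $x(t)=u(t)+\int_0^ta(x(s))\,ds+Ry(t)\in S$ for all $t\ge0$;
\item[\rm(ii)] each $y_i$ is nondecreasing, $y_i(0)=0$, and
$\int_0^\infty1_{\{x_i(s)>0\}}\,dy_i(s)=0$.
\end{itemize}
\end{definition}

In the notation of \cite{LP}, this says that
$x=\Gamma(u+\int_0^\cdot a(x(s))\,ds)$, where $\Gamma$ is the Skorohod map
for $S$ and $R$. By \eqref{Xn} and the definition of $Y^n$, the pair
$(X^n,Y^n)$ solves the reflected equation with input $U^n$.

For $z\in\D$, define $\Psi z\in\D$ by
\[
(\Psi z)_i(t)=\sup_{s\le t}\max(-z_i(s),0).
\]
Note that $z+\Psi z$ takes values in $S$. The next statement is the
classical formula for reflection on the half-line, applied to each
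coordinate separately (Skorohod \cite{Sko}; for paths with jumps, see Chen
and Yao \cite[Theorem 6.1]{CY}).

\begin{proposition}\label{skor}
Let $z,y\in\D$, $z(0)\in S$, and $x=z+y$. Then $y=\Psi z$ if and only if
$x$ is $S$-valued and condition {\rm(ii)} of Definition \ref{RE} holds.
\end{proposition}

Let $(X,Y)$ be the solution of the reflected equation with input
$U=X_0+M$, where
\begin{equation}\label{M}
M_i(t)=W^A_i(\lambda^0_it)+\sum_{j=1}^KW^\Phi_{ji}(\mu^0_jt)
-\sum_{j=1}^KR_{ij}W^D_j(\mu^0_jt).
\end{equation}
Lemma \ref{contr} below shows that this solution exists, is unique, and has
continuous paths. Under (A3), $X$ is the limit process of \cite{LP}.

\begin{theorem}\label{main}
Let conditions (A1), (A3$'$), (A4), and (A5) hold, and let the $Q^n$ be
queue-length processes. Then $(X^n,Y^n)\Ra(X,Y)$ in
$\D([0,\infty),\R^{2K})$. In particular, $X^n\Ra X$ under conditions
(A0)--(A5).
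\end{theorem}

The proof rests on two deterministic lemmas. We first choose the norm. Let
$\mathbf 1$ be the vector of ones. By (A1), the series
$v=\sum_{k\ge0}(P^\top)^k\mathbf 1$ converges. We have $v\ge\mathbf 1$ and
$P^\top v=v-\mathbf 1\le\rho v$, where $\rho=1-1/\max_iv_i<1$. From now on,
$|x|=\max_i|x_i|/v_i$. As the entries of $P$ are nonnegative,
\begin{equation}\label{rho}
|P^\top x|\le\rho|x|,\qquad x\in\R^K.
\end{equation}

\begin{lemma}\label{contr}
There are constants $C$ and $\kappa$ such that, if $(x,y)$ and $(x',y')$
solve the reflected equation with inputs $u$ and $u'$, then for all $t\ge0$
\begin{equation}\label{lip}
\sup_{s\le t}\bigl(|x(s)-x'(s)|+|y(s)-y'(s)|\bigr)
\le Ce^{\kappa t}\sup_{s\le t}|u(s)-u'(s)|.
\end{equation}
For every continuous $u$ with $u(0)\in S$ there is exactly one solution,
and it is continuous.
\end{lemma}

\begin{proof}
We take $z=x-y$ as the unknown. By Proposition \ref{skor}, the solutions
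with input $u$ are precisely the pairs $(x,y)=(z+\Psi z,\Psi z)$, where
$z\in\D$, $z(0)=u(0)$, and
\[
z=u+Gz,\qquad
(Gz)(t)=\int_0^ta\bigl(z(s)+\Psi z(s)\bigr)\,ds-P^\top\Psi z(t).
\]
Let $\ell$ be a Lipschitz constant for $a$, choose $\kappa>0$ such that
$q=\rho+2\ell/\kappa<1$, and put $\|z\|_t=\sup_{s\le t}e^{-\kappa s}|z(s)|$.
For $z,z'\in\D$ and $s\le t$,
\begin{equation}\label{psi}
|\Psi z(s)-\Psi z'(s)|\le\sup_{r\le s}|z(r)-z'(r)|\le e^{\kappa s}\|z-z'\|_t.
\end{equation}
Hence, by \eqref{rho},
\[
|Gz(s)-Gz'(s)|\le
\Bigl(2\ell\int_0^se^{\kappa r}\,dr+\rho e^{\kappa s}\Bigr)\|z-z'\|_t
\le qe^{\kappa s}\|z-z'\|_t,
\]
that is, $\|Gz-Gz'\|_t\le q\|z-z'\|_t$. If $z=u+Gz$ and $z'=u'+Gz'$, it
follows that $\|z-z'\|_t\le\|u-u'\|_t/(1-q)$. Together with \eqref{psi},
this gives \eqref{lip} with $C=3/(1-q)$, and hence uniqueness.

If $u$ is continuous, then $z\mapsto u+Gz$ is a contraction, for
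$\|\cdot\|_t$, of the complete space of continuous functions on $[0,t]$
with $z(0)=u(0)$. Its fixed points for different $t$ are consistent, so they
define a continuous solution on $[0,\infty)$.
\end{proof}

Let $E_0$ be the closed set of those points of $E$ whose first component
lies in $S$ and whose other components are continuous functions vanishing
at zero. By (A5), $\xi\in E_0$ a.s. For $w\in E_0$, let $h(w)$ be the
solution of the reflected equation whose input is formed from $w$ as $U$
is formed from $\xi$. By \eqref{lip}, the map $h$ is continuous, and
$(X,Y)=h(\xi)$.

\begin{lemma}\label{path}
Suppose that $n_k\to\infty$, $\omega_k\in\Omega_0$, and
$\xi^{n_k}(\omega_k)\to w\in E_0$. Then
$(X^{n_k},Y^{n_k})(\omega_k)\to h(w)$ uniformly on bounded intervals.
\end{lemma}

\begin{proof}
We write $n$ for $n_k$, omit $\omega_k$, and use the notation
$w=(X_0,W^A,W^D,W^\Phi)$ and $h(w)=(X,Y)$, with $M$ and $U$ as above.
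Nothing is random in this proof. Fix $T>0$ and let
\[
\Delta^n(t)=|X^n(t)-X(t)|+|Y^n(t)-Y(t)|,\qquad
\tau^n=\inf\{t:\Delta^n(t)\ge1\}\wedge T.
\]
By $o(1)$ we denote terms that tend to zero uniformly in $t\in[0,\tau^n]$.

On $[0,\tau^n)$, the functions $X^n$ and $Y^n$ are bounded by a constant
that does not depend on $n$. Since $Y^n$ is continuous and $Y^n(0)=0$, its
bound holds at $\tau^n$ too. The value $X^n(\tau^n)$ does not affect
integrals over $[0,\tau^n]$. Therefore, by \eqref{clocks}, (A3$'$), and (A4),
\[
\alpha^n(t)=\lambda^0t+o(1),\qquad \beta^n(t)=\mu^0t+o(1),\qquad
\int_0^t(a^n-a)(X^n(s))\,ds=o(1).
\]
The functions $\ov N^{A,n}$, $\ov N^{D,n}$, and $\ov\Phi^n$ converge
uniformly on bounded intervals, and their limits are uniformly continuous
on such intervals. Consequently,
\[
\ov N^{A,n}_i(\alpha^n_i(t))=W^A_i(\lambda^0_it)+o(1),\qquad
\ov N^{D,n}_j(\beta^n_j(t))=W^D_j(\mu^0_jt)+o(1).
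\]
The second relation and \eqref{gamma} give $\gamma^n_j(t)=\mu^0_jt+o(1)$,
so that also
$\ov\Phi^n_{ji}(\gamma^n_j(t))=W^\Phi_{ji}(\mu^0_jt)+o(1)$.
By \eqref{Mn}, \eqref{Un}, and \eqref{M}, we conclude that
$U^n(t)=U(t)+o(1)$.

Now \eqref{lip}, applied with $t=\tau^n$, yields
$\sup_{t\le\tau^n}\Delta^n(t)\to0$. If $\tau^n<T$, then
$\Delta^n(\tau^n)\ge1$ by right continuity. Thus $\tau^n=T$ for all large
$n$, and $\sup_{t\le T}\Delta^n(t)\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
What remains is the usual argument for the extended continuous mapping
theorem, cf.\ Billingsley \cite[Theorem 5.5]{Bil}. We spell it out because
$Q^n$ has not been assumed to be a function of $\xi^n$. Given a closed set
$F\subseteq\D([0,\infty),\R^{2K})$, let $F_k$ be the closure in $E$ of
\[
\{\xi^n(\omega):\ n\ge k,\ \omega\in\Omega_0,\ (X^n,Y^n)(\omega)\in F\}.
\]
By (A5) and the portmanteau theorem, for every $k$,
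\[
\limsup_{n\to\infty}\PP((X^n,Y^n)\in F)
\le\limsup_{n\to\infty}\PP(\xi^n\in F_k)\le\PP(\xi\in F_k).
\]
The sets $F_k$ decrease. If $w\in E_0$ belongs to all of them, then there
are $n_k\ge k$ and $\omega_k\in\Omega_0$ with $\xi^{n_k}(\omega_k)\to w$ and
$(X^{n_k},Y^{n_k})(\omega_k)\in F$, so $h(w)\in F$ by Lemma \ref{path}.
Hence $\lim_k\PP(\xi\in F_k)\le\PP((X,Y)\in F)$, and the portmanteau
theorem gives $(X^n,Y^n)\Ra(X,Y)$. The last assertion holds because (A3)
implies (A3$'$).
\end{proof}

\begin{remark}\label{gap}
The second Gronwall bound in \cite{LP}, in the proof of Theorem 3.3 there,
uses an inequality which in our notation reads $|a^n(x)|\le H(1+|x|)$, with
$H$ independent of $n$. This inequality is not a consequence of
(A1)--(A4). Take $K=1$, $P=0$, $\mu^n(x)=n$, and
$\lambda^n(x)=n+n^{3/4}1_{\{x\ge n^{2/3}\}}$. Those conditions then hold with
$\lambda=\mu=1$ and $a=0$, whereas $a^n(n^{1/6})=n^{1/4}$. Theorem
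\ref{main} shows that the result of \cite{LP} is nevertheless correct,
because Lemma \ref{path} uses $a^n$ only on a bounded set.
\end{remark}

\section{Generalised Jackson networks with state dependent rates}
\label{example}

We restate the theorem for renewal primitives in the conventional scaling.
Let the $N^{A,n}_i$, $i\in\mathcal J$, and the $N^{D,n}_i$, $i\in\K$, be
renewal processes with strictly positive interevent times of mean one. (Other
means can be absorbed in the rates.) Suppose that the variances of these
times converge to $c^A_i$ and $c^D_i$, respectively, and that their moments
of some order greater than two are bounded in $n$. Put $c^A_i=0$ for
$i\notin\mathcal J$. Let the customers be routed independently according to
$P$. Suppose that the renewal processes, the routing decisions, and
$Q^n(0)$ are mutually independent and that $Q^n(0)/\sqrt n\Ra X_0$.

By the functional central limit theorems for random walks and renewal
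processes, (A5) holds, as in \cite[Section 4]{LP}. The $W^A_i$, the $W^D_i$,
and the rows $W^\Phi_i$ of $W^\Phi$ are driftless Brownian motions,
independent of one another and of $X_0$. Their covariances per unit time are
$c^A_i$, $c^D_i$, and $\mathrm{diag}(p_i)-p_ip_i^\top$, where
$p_i=(p_{ij},\,j\in\K)$.

Let $\hat\lambda^n$ and $\hat\mu^n$ be rate functions of at most linear
growth, with constants that may depend on $n$. Let $\hat Q^n$ be the
associated queue-length process, which exists by Lemma \ref{exist} and the
strong law of large numbers.

\begin{cor}
In this setting, suppose that (A1) holds and that, uniformly on compact
subsets of $S$,
\[
\hat\lambda^n(\sqrt n\,x)\to\lambda^0,\qquad
\hat\mu^n(\sqrt n\,x)\to\mu^0,\qquad
\sqrt n\,(\hat\lambda^n-R\hat\mu^n)(\sqrt n\,x)\to a(x),
\]
where $\lambda^0$ and $\mu^0$ are constant and $a$ is Lipschitz. Then
$(\hat Q^n(nt)/\sqrt n,\,t\ge0)\Ra X$. Here $(X,Y)$ solves the reflected
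equation with input $X_0+M$, and $M$ is a driftless Brownian motion,
independent of $X_0$, with covariance matrix
\[
\mathrm{diag}(\lambda^0_ic^A_i)+R\,\mathrm{diag}(\mu^0_ic^D_i)\,R^\top
+\sum_{j=1}^K\mu^0_j\bigl(\mathrm{diag}(p_j)-p_jp_j^\top\bigr).
\]
\end{cor}

\begin{proof}
The process $Q^n(t)=\hat Q^n(nt)$ satisfies \eqref{net} with
$\lambda^n=n\hat\lambda^n$ and $\mu^n=n\hat\mu^n$. These rates satisfy
(A3$'$) and (A4), so Theorem \ref{main} applies. The covariance matrix is
read off \eqref{M}.
\end{proof}

\section*{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{exist}]
We use the standard event-by-event construction, omit $n$, and fix an
outcome for which the bounds in (A0) hold. List the $N^A_i$ and $N^D_i$ as
$N_1,\ldots,N_{2K}$, and list the corresponding rates $\lambda_i(x)$ and
$\mu_i(x)1_{\{x_i>0\}}$ as a vector $\nu(x)$. For $\theta\in\R_+^{2K}$, let
$g(\theta)$ be the vector of the right-hand sides of \eqref{netQ} when each
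$N_l$ is evaluated at $\theta_l$. Equations \eqref{net} then read
\[
Q(t)=g(\theta(t)),\qquad \theta(t)=\int_0^t\nu(Q(s))\,ds.
\]
Let $t_0=0$. Suppose that $\theta$ has been defined on $[0,t_k]$ and that
$Q(t_k)\in\Z_+^K$. Continue $\theta$ with constant velocity $\nu(Q(t_k))$
until the first time $t_{k+1}$ at which one of the $N_l(\theta_l(t))$
changes value. If there is no such time, the construction is complete. The
$N_l$ are right-continuous step functions, so $t_{k+1}>t_k$, $Q$ is constant
on $[t_k,t_{k+1})$, and every solution must follow this continuation. At
time $t_{k+1}$ a station loses at most one customer, and it loses none if it
was empty. Hence $Q(t_{k+1})\in\Z_+^K$. Each step is measurable in the
primitives.

It remains to rule out $t_\infty=\sup_kt_k<\infty$. Let
$\sigma=\sum_l\theta_l$. Routing creates no customers, so by (A0) there is a
finite $c$ such that, for $t<t_\infty$,
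\[
\sum_{i=1}^KQ_i(t)\le\sum_{i=1}^K\bigl(Q_i(0)+N^A_i(\sigma(t))\bigr)
\le c(1+\sigma(t)).
\]
By the linear growth of the rates, $d\sigma/dt\le c'(1+\sigma)$ a.e.\ for a
finite $c'$, whence $1+\sigma(t)\le e^{c't}$. If $t_\infty$ were finite,
then $\sum_lN_l(\theta_l(t_k))$ would be bounded in $k$. This is impossible,
as the sum is at least $k$.
\end{proof}

\end{document}
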